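\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remarks}[theorem]{Remarks}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ou}{\overline{u}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\dv}[1]{\,{\mathrm d}#1}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Oscillations in dual total variation denoising]{Maximum principle and
spurious oscillations for dual finite element approximations of planar total
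variation denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A discrete solution of the dual Rudin-Osher-Fatemi problem, as it is used in
primal-dual gap estimators, determines an elementwise constant approximation of
the denoised image. In experiments this approximation oscillates if the dual
variable is continuous and elementwise affine, but not if it is a
Brezzi-Douglas-Marini field. We prove in two dimensions that the two
discretizations differ qualitatively. For Brezzi-Douglas-Marini fields an exact
maximum principle holds on every nonobtuse triangulation, and no larger bound on
the angles suffices. If in addition the meshes are shape regular and the data are
bounded, then convergence in $L^2$ excludes a Gibbs phenomenon at every point,
however strongly the meshes are graded, and the overshoot is bounded in terms of
the primal-dual gap and the data oscillation. For continuous fields on uniform
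meshes of right triangles we compute the discrete solution for a step image and a
small fidelity parameter. It contains spurious edges of fixed amplitude far from
the step. On such meshes we also construct a continuous image whose exact solution
vanishes while a sequence of approximations is unbounded.
\end{abstract}

\maketitle

\section{Introduction}

Total variation regularization is used in imaging because it keeps edges without
producing ringing next to them. For a given image $g$ the Rudin-Osher-Fatemi (ROF)
model~\cite{ROF92}
\[
E(u)=|Du|(\Omega)+\frac{\alpha}{2}\|u-g\|^2
\quad\longrightarrow\quad\text{Min.!}
\]
has a solution whose values lie between the infimum and the supremum of $g$. This
follows by truncation. Finite element methods need not inherit the property. For
example, as $\alpha\to\infty$ the continuous, elementwise affine minimizer tends to
an $L^2$-projection of the data, which in general overshoots at a jump.

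Many discretizations of the model are based on its dual problem, which is posed
for vector fields of length at most one. Raviart-Thomas fields are used
in~\cite{HHSVW19,CC23}, and they appear in the analysis of Crouzeix-Raviart methods
in~\cite{CP20,BK22}. Dual fields also enter the primal-dual gap estimators that
drive the adaptive algorithms in~\cite{Bar15,BM19,BTW22,BK23}. The error analysis
of these methods concerns energies and integral norms. Such quantities do not
detect oscillations of fixed amplitude in a layer that is a few elements wide.

Oscillations of this kind have been reported by Bartels and
Milicevic~\cite[Sec.~6.3]{BM19}. From a discrete dual solution $p_h$ they form the
elementwise constant function
\[
\ou_h=g_h+\alpha^{-1}\diver p_h ,
\]
and they compare two spaces for $p_h$: the continuous, elementwise affine vector
fields used in~\cite{Bar15}, and the larger Brezzi-Douglas-Marini (BDM) space.
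They prove that $\ou_h\to u$ in $L^2(\Omega)$ in both cases, and they measure
nearly the same rates for the gap estimator. However, the plots of $\ou_h$ show
oscillations along the jump set for the continuous fields. This raises two
questions. Is the BDM approximation really free of oscillations, also on the
strongly graded meshes that an adaptive algorithm generates? And are the
oscillations of the continuous method at least bounded and confined to the edges?

We answer both questions for planar domains. The first answer is positive on
nonobtuse triangulations. There the BDM approximation satisfies
\[
\min g_h\le\ou_h\le\max g_h
\]
for every $\alpha>0$, and a single obtuse angle of any size can destroy this
property (Theorem~\ref{thm:dmp} and Proposition~\ref{prop:obtuse}). Since
denoising reduces contrast, the maximum principle alone does not prevent $\ou_h$
from overshooting the one-sided limits of $u$. We exclude this as well. For bounded
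$g$ and any shape regular sequence of nonobtuse triangulations along which
$\ou_h\to u$ in $L^2(\Omega)$, the largest and smallest limiting values of $\ou_h$
near any point are exactly the approximate upper and lower limits of $u$ at that
point (Theorem~\ref{thm:gibbs}). The overshoot is controlled by the gap estimator
and the data oscillation (Corollary~\ref{cor:apost}). No condition on the grading
is needed, so that the results apply to all meshes obtained by newest vertex
bisection of right isosceles triangles along their hypotenuses.

The second answer is negative, already on uniform meshes of right isosceles
triangles. For a horizontal step in the unit square and $\alpha\le1$ we determine
$\ou_h$ in closed form. It oscillates with an amplitude that does not tend to zero
along the step and along three further segments that cross the domain
(Theorem~\ref{thm:ghost}). For other data the maximum norm is amplified by a factor
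of order at least $|\log h|$, and there is a continuous image with $u=0$ for which
the approximations are unbounded (Theorem~\ref{thm:blowup}).

The closest positive results that we know are the following. Standard finite
difference discretizations of the ROF model satisfy a maximum principle, because
truncation decreases every difference quotient; see~\cite{WL11} for the analysis of
such schemes. For the continuous model, Hausdorff convergence of level lines for
vanishing noise and regularization is proved in~\cite{CDPP17} using the coarea
formula. For conforming discretizations of uniformly elliptic equations, angle
conditions yield maximum principles~\cite{CR73} and De Giorgi type
estimates~\cite{AC86,DSS21}. We are not aware of an earlier result that excludes a
Gibbs phenomenon for a finite element discretization of the isotropic ROF model.

Our positive results rest on the observation that the optimality conditions at each
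node are the equations of a resistor network. It combines the nodewise decoupling
of BDM fields, which underlies the multipoint flux method of Wheeler and
Yotov~\cite{WY06}, with the cotangent weights known from mass lumping for mixed
methods~\cite{BMO96}. The resulting Caccioppoli inequality degenerates at jumps,
but is strong enough for Moser's iteration~\cite{Mos60}. The negative results
exploit the classical spurious pressure modes of the $P_1$-$P_0$ pair,
cf.~\cite{BBF13}. The superposition of parallelograms of equal area used for the
logarithmic growth is modeled on Bohr's construction in the theory of
differentiation of integrals, cf.~\cite{Guz75}.

Section~\ref{sec:prelim} fixes the notation and recalls the discrete problems. The
maximum principle is proved in Section~\ref{sec:dmp} and the local estimates in
Section~\ref{sec:gibbs}. Section~\ref{sec:cont} contains the examples for
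continuous vector fields.

\section{Preliminaries}\label{sec:prelim}

\subsection{Primal and dual formulation}

Throughout, $\Omega\subset\R^2$ is a bounded, connected, polygonal Lipschitz
domain, and $\Omega_r(x)=\Omega\cap B_r(x)$. We write $(\cdot,\cdot)$ and
$\|\cdot\|$ for the inner product and the norm of $L^2(\Omega)$, and
$\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. Suprema and infima of
functions are essential ones, $\osc=\sup-\inf$, and $t_\pm=\max\{\pm t,0\}$. The
space $H_{\rm N}(\diver;\Omega)$ consists of the fields in $H(\diver;\Omega)$ whose
normal component vanishes on $\partial\Omega$.

Let $g\in L^2(\Omega)$ and $\alpha>0$, and let $u\in BV(\Omega)$ be the minimizer
of $E$. The dual problem is to maximize
\[
D(q)=-\frac1{2\alpha}\|\diver q+\alpha g\|^2+\frac\alpha2\|g\|^2
\]
among all $q\in H_{\rm N}(\diver;\Omega)$ with $|q|\le1$. Maximizers $p$ exist and
satisfy $D(p)=E(u)$ and $\diver p=\alpha(u-g)$, cf.~\cite{HK04,BM19}.

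\subsection{Finite element spaces}

Let $\cT_h$ be a conforming triangulation of $\Omega$ into closed triangles $T$
with diameters $h_T$. We call it \emph{nonobtuse} if no angle exceeds $\pi/2$. Its
set of nodes is $\cN_h$, the nodal basis functions are $\varphi_z$, and $\cI_h$ is
the nodal interpolation operator. We write $\cL^k(\cT_h)$ for the elementwise
polynomials of degree at most $k$, and
$\cS^1(\cT_h)=\cL^1(\cT_h)\cap C(\overline\Omega)$. For $z\in\cN_h$ let $\cT_z$ be
the set of triangles containing $z$ and $h_z$ their largest diameter. For
$v\in\cL^0(\cT_h)$ we put $v_T=v|_T$ and
\[
\osc_z v=\max_{T\in\cT_z}v_T-\min_{T\in\cT_z}v_T .
\]

As in~\cite{BM19}, $Y_h$ stands for one of the spaces
\[
Y_h^C=\cS^1(\cT_h)^2\cap H_{\rm N}(\diver;\Omega),\qquad
Y_h^{dC}=\cL^1(\cT_h)^2\cap H_{\rm N}(\diver;\Omega).
\]
The second one is the BDM space. Let $g_h\in\cL^0(\cT_h)$ be the elementwise mean
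of $g$, and let $E^h$ and $D^h$ be the functionals $E$ and $D$ with $g_h$ in place
of $g$. We denote by $p_h$ a maximizer of $D^h$ in $K_h=\{q\in Y_h:\ |q|\le1\}$ and
set
\[
\ou_h=g_h+\alpha^{-1}\diver p_h\in\cL^0(\cT_h).
\]
The primal-dual gap estimator is given by $\eta(v_h,p_h)^2=E^h(v_h)-D^h(p_h)$ for
$v_h\in\cS^1(\cT_h)$. The following facts are standard, cf.~\cite{BTW22,BK23}.

\begin{lemma}\label{lem:basic}
A field $p_h\in K_h$ is a maximizer if and only if
\begin{equation}\label{eq:vi}
(g_h+\alpha^{-1}\diver p_h,\diver(q-p_h))\ge0\qquad\text{for all }q\in K_h .
\end{equation}
The function $\ou_h$ is unique, and the map $g_h\mapsto\ou_h$ is nonexpansive in
$L^2(\Omega)$. For every $v_h\in\cS^1(\cT_h)$ we have
\begin{equation}\label{eq:eps}
\|u-\ou_h\|\le\varepsilon_h:=(2/\alpha)^{1/2}\eta(v_h,p_h)+\|g-g_h\| .
\end{equation}
\end{lemma}

\begin{proof}
Maximality means that $g_h-\ou_h$ is the orthogonal projection of $g_h$ onto the
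compact convex set $-\alpha^{-1}\diver K_h$. This gives the first three assertions.
Let $\tilde u$ and $\tilde p$ be exact solutions for the datum $g_h$. The same
argument for the continuous problem yields $\|u-\tilde u\|\le\|g-g_h\|$. Moreover,
by the optimality of $\tilde p$ and weak duality,
\[
\frac\alpha2\|\tilde u-\ou_h\|^2=\frac1{2\alpha}\|\diver(\tilde p-p_h)\|^2
\le D^h(\tilde p)-D^h(p_h)\le\eta(v_h,p_h)^2 .\qedhere
\]
\end{proof}

\section{Discrete maximum principle}\label{sec:dmp}

In this and the next section we have $Y_h=Y_h^{dC}$.

\subsection{Nodewise optimality conditions}

For $q\in Y_h$ and $z\in\cN_h$ we define $q^z$ by $q^z|_T=\varphi_z\,q|_T(z)$ for
$T\in\cT_z$ and $q^z=0$ elsewhere. Then $q^z\in Y_h$ and $q=\sum_zq^z$. For
$v\in\cL^0(\cT_h)$ we set
\[
\cE_z(v,q)=-(v,\diver q^z).
\]
This number depends only on the values of $v$ on $\cT_z$, and it vanishes if they
are all equal. A field $q\in Y_h$ belongs to $K_h$ if and only if all vectors
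$q|_T(z)$ have length at most one. Hence $p_h-p_h^z+q^z\in K_h$ whenever
$q^z\in K_h$, and~\eqref{eq:vi} yields
\begin{equation}\label{eq:local}
\cE_z(\ou_h,q)\le\cE_z(\ou_h,p_h)
\qquad\text{for all }q\in Y_h\text{ with }q^z\in K_h .
\end{equation}

Fix $z\in\cN_h$. For $T\in\cT_z$ and a side $S$ of $T$ let $n_{T,S}$ be the outer
unit normal and $\theta_{T,S}$ the opposite angle, and let $S_T$ be the side
opposite to $z$. The fluxes of the constant vector $q|_T(z)$ are
\[
F_{T,S}(q)=|S|\;q|_T(z)\cdot n_{T,S}.
\]
Their sum over the three sides of $T$ is zero. We have $F_{T,S}=-F_{T',S}$ for an
inner side $S=T\cap T'$ containing $z$, and $F_{T,S}=0$ for a boundary side
containing $z$. The fluxes through the inner sides containing $z$ can be prescribed
arbitrarily. Since $\nabla\varphi_z|_T=-|S_T|\,n_{T,S_T}/(2|T|)$, we have
\begin{equation}\label{eq:flux}
2\cE_z(v,q)=\sum_{T\in\cT_z}v_TF_{T,S_T}(q).
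\end{equation}

We introduce a graph $\Gamma_z$ with two vertices $T$ and $T^\circ$ for every
$T\in\cT_z$. Its oriented edges $e$ and their currents $F_e$ are the following:
\begin{itemize}
\item for every $T\in\cT_z$, an edge from $T^\circ$ to $T$ with
$F_e=F_{T,S_T}(p_h)$;
\item for every inner side $S=T\cap T'$ containing $z$, one edge, say from
$T^\circ$ to $T'^\circ$, with $F_e=F_{T,S}(p_h)$.
\end{itemize}
The graph is connected because $\Omega$ is a Lipschitz domain. For a function $V$
on its vertices let $\delta_eV$ be the value at the end point of $e$ minus the value
at the starting point. The currents leaving a vertex $T^\circ$ sum to zero. Hence,
if $V(T)=v_T$ for all $T\in\cT_z$, then~\eqref{eq:flux} gives
\begin{equation}\label{eq:kirchhoff}
2\cE_z(v,p_h)=\sum_eF_e\,\delta_eV ,
\end{equation}
whatever the values $V(T^\circ)$ are. The next lemma shows that the currents obey
Ohm's law.

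\begin{lemma}[Resistor network]\label{lem:ohm}
There exist numbers $\lambda_T\ge0$, $T\in\cT_z$, with
$\sum_T\lambda_T=\cE_z(\ou_h,p_h)$, and a function $U$ on the vertices of
$\Gamma_z$ with $U(T)=\ou_h|_T$, such that
\[
\delta_eU=R_eF_e\qquad\text{for all edges }e .
\]
Here $R_e=R_{T,S_T}$ for edges of the first kind and $R_e=R_{T,S}+R_{T',S}$ for
edges of the second kind, where $R_{T,S}=\lambda_T\cot\theta_{T,S}/|T|$.
\end{lemma}

\begin{proof}
The zero field is strictly feasible in the finite-dimensional convex
problem~\eqref{eq:local}. Thus there are Lagrange multipliers $\lambda_T\ge0$,
which vanish unless $p_h|_T(z)$ has length one, with
\[
\cE_z(\ou_h,q)=\sum_{T\in\cT_z}\lambda_T\,p_h|_T(z)\cdot q|_T(z)
\qquad\text{for all }q\in Y_h .
\]
The choice $q=p_h$ gives the formula for $\sum_T\lambda_T$. For $a,b\in\R^2$ we
have
\[
2|T|\,a\cdot b=\sum_{S\subset\partial T}\cot\theta_{T,S}\,
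|S|^2(a\cdot n_{T,S})(b\cdot n_{T,S}).
\]
This is the cotangent formula for the element stiffness matrix, applied to affine
functions whose gradients are $a$ and $b$ rotated by $\pi/2$.
With~\eqref{eq:flux} we obtain
\[
\sum_T\ou_h|_T\,F_{T,S_T}(q)
=\sum_T\sum_{S\subset\partial T}R_{T,S}F_{T,S}(p_h)F_{T,S}(q).
\]
We define $U(T^\circ)=\ou_h|_T-R_{T,S_T}F_{T,S_T}(p_h)$. Then the assertion holds
for edges of the first kind, and
\[
\sum_TU(T^\circ)F_{T,S_T}(q)
=\sum_T\sum_{S\ne S_T}R_{T,S}F_{T,S}(p_h)F_{T,S}(q).
\]
Given an inner side $S=T\cap T'$ containing $z$, we choose $q$ with $F_{T,S}(q)=1$
and with zero flux through all other sides containing $z$. Then $F_{T,S_T}(q)=-1$
and $F_{T',S_{T'}}(q)=1$, and the identity becomes
$U(T'^\circ)-U(T^\circ)=(R_{T,S}+R_{T',S})F_{T,S}(p_h)$.
\end{proof}

\subsection{Nonobtuse triangulations}

The following result requires neither shape regularity nor a relation between
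$\alpha$ and the mesh size.

\begin{theorem}[Maximum principle]\label{thm:dmp}
Let $\cT_h$ be nonobtuse, $Y_h=Y_h^{dC}$, $g\in L^2(\Omega)$, and $\alpha>0$.
\begin{enumerate}
\item[(i)] For every convex function $\Phi:\R\to\R$ we have
\[
\int_\Omega\Phi(\ou_h)\dv x\le\int_\Omega\Phi(g_h)\dv x .
\]
In particular, $\min g_h\le\ou_h\le\max g_h$.
\item[(ii)] Let $k\in\R$ and let $\omega$ be a connected component of the union of
the closed triangles on which $\ou_h>k$. Then
$\int_\omega\ou_h\dv x\le\int_\omega g\dv x$. For sublevel sets the reverse
inequality holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\beta:\R\to\R$ be nondecreasing and $z\in\cN_h$. All resistances in
Lemma~\ref{lem:ohm} are nonnegative. Hence $\delta_eU$ either vanishes or has the
sign of $F_e$, and~\eqref{eq:kirchhoff} with $V=\beta(U)$ shows that
\begin{equation}\label{eq:sign}
2\cE_z(\beta(\ou_h),p_h)=\sum_e|F_e|\,|\delta_e\beta(U)|\ge0 .
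\end{equation}
For (i) let $\beta$ be the right derivative of $\Phi$. Then
\[
\int_\Omega\Phi(g_h)-\Phi(\ou_h)\dv x\ge(\beta(\ou_h),g_h-\ou_h)
=\frac1\alpha\sum_{z\in\cN_h}\cE_z(\beta(\ou_h),p_h)\ge0 .
\]
The pointwise bounds follow by taking for $\Phi$ the distance to the interval
$[\min g_h,\max g_h]$. For (ii) let $\beta=\chi_{(k,\infty)}$. On each patch
$\cT_z$ the function $\chi_\omega$ coincides either with $0$ or with
$\beta(\ou_h)$. Therefore
$\alpha(\chi_\omega,g_h-\ou_h)=\sum_z\cE_z(\chi_\omega,p_h)\ge0$. Sublevel sets are
treated by replacing $g$ with $-g$.
\end{proof}

\subsection{Sharpness of the angle condition}

The bound $\pi/2$ cannot be replaced by a larger one.

\begin{proposition}\label{prop:obtuse}
For every $\theta\in(\pi/2,\pi)$ there are a domain, a triangulation whose only
obtuse angle equals $\theta$, and a function $g=g_h$ with values in $\{0,1\}$, such
that $\max\ou_h>1$ for $Y_h=Y_h^{dC}$ and all sufficiently large $\alpha$.
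\end{proposition}

\begin{proof}
Let $T_0$ have the vertices $z,z_1,z_2$, with the angle $\theta$ at $z$ and an angle
$\vartheta<\min\{\theta-\pi/2,\pi-\theta\}$ at $z_2$. For $j=1,2$ we attach to the
side $S_j=[z,z_j]$ a right isosceles triangle $T_j$ with its right angle at $z$. Let
$\cT_h=\{T_0,T_1,T_2\}$ and $g=\chi_{T_0\cup T_2}$. Let $n_1$ be the unit normal on
$S_1$ pointing into $T_0$, and $n_2$ the unit normal on $S_2$ pointing into $T_2$,
so that $n_1\cdot n_2=\cos\theta$. With $J_j(q)=\int_{S_j}q\cdot n_j\dv s$ we have
\[
-(g,\diver q)=J_1(q),\qquad \ou_h|_{T_2}=1-\frac{J_2(p_h)}{\alpha|T_2|}.
\]
Since $K_h$ is compact, it suffices to show that $J_2(p^*)<0$ for every
accumulation point $p^*$ of $p_h$ as $\alpha\to\infty$.

We have $\ou_h\to g$, so that by~\eqref{eq:vi} the field $p^*$ maximizes $J_1$ in
$K_h$. The values $n_1$ on $T_1$ and $T_0$ and $(\cos\theta)n_2$ on $T_2$ are
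admissible at the node $z$. As the nodes are decoupled, it follows that
$p^*|_{T_0}(z)\cdot n_1=1$, that is, $p^*|_{T_0}(z)=n_1$. The vector
$p^*|_{T_0}(z_2)$ is parallel to the boundary side $[z_1,z_2]$, so that its
component in the direction $n_2$ is at most $\sin\vartheta$. Hence
$J_2(p^*)\le|S_2|(\cos\theta+\sin\vartheta)/2<0$.
\end{proof}

\section{Absence of the Gibbs phenomenon}\label{sec:gibbs}

All results of this section are proved under the following conditions.

\begin{assumption}\label{ass}
We have $Y_h=Y_h^{dC}$, all angles of $\cT_h$ lie in $[\theta_0,\pi/2]$ for a fixed
$\theta_0>0$, and $g\in L^\infty(\Omega)$ is not constant.
\end{assumption}

For constant $g$ we trivially have $\ou_h=u=g$. We set
\[
I=[\inf g,\sup g],\qquad M=\osc g,\qquad r_0=\min\{\diam\Omega,\,1/(\alpha M)\}.
\]
Both $u$ and, by Theorem~\ref{thm:dmp}, $\ou_h$ take values in $I$. In particular,
\begin{equation}\label{eq:divbound}
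|\diver p_h|\le\alpha M .
\end{equation}
In this section the constants $c$ depend only on $\Omega$ and $\theta_0$.

\subsection{Local estimates}

We first quantify~\eqref{eq:sign}. For $k\in I$ and $s\ge1$ we consider two cases,
labeled by $\iota\in\{0,1\}$:
\[
\begin{aligned}
\iota&=0:& w&=|\ou_h-k|/M,& \beta(t)&=|t-k|^{s-1}(t-k)/M^s,\\
\iota&=1:& w&=(\ou_h-k)_+/M,& \beta(t)&=(t-k)_+^s/M^s .
\end{aligned}
\]
In both cases $0\le w\le1$ and $|\beta(\ou_h)|=w^s$. In the one-sided case one power
of $w$ is lost, because a patch may contain a large jump below the level $k$.

\begin{lemma}\label{lem:coercive}
For every $z\in\cN_h$ we have
\[
h_z\osc_z w^{s+\iota}\le c\,s\,\cE_z(\beta(\ou_h),p_h).
\]
\end{lemma}

\begin{proof}
Let $m_0$ and $m_1$ be the minimum and the maximum of $w$ on $\cT_z$, and let
$\tau=\osc_z\ou_h/M\le1$. By~\eqref{eq:sign} we may assume that $m_1,\tau>0$.
Subtracting a constant from $\ou_h$ in~\eqref{eq:flux} gives
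$\sum_T\lambda_T\le ch_zM\tau$, and hence $R_e\le cM\tau/h_z$ for all edges.

On the smallest interval that contains the values of $\ou_h$ on $\cT_z$, the
function $\beta$ has the Lipschitz constant $L=sm_1^{s-1}/M$. Outside this interval
we replace $\beta$ by its continuous extension by constants, which does not change
$\cE_z(\beta(\ou_h),p_h)$. By Lemma~\ref{lem:ohm},
\[
|\delta_e\beta(U)|^2\le L\,|\delta_eU|\,|\delta_e\beta(U)|
=LR_e|F_e|\,|\delta_e\beta(U)| .
\]
The graph $\Gamma_z$ is connected and has a bounded number of edges. Summing over
the edges and using~\eqref{eq:sign}, we find that
\begin{equation}\label{eq:quadratic}
h_z\bigl(\osc_z\beta(\ou_h)\bigr)^2
\le c\,s\,m_1^{s-1}\tau\,\cE_z(\beta(\ou_h),p_h).
\end{equation}

We now use that $m_1^s-m_0^s\ge m_1^{s-1}(m_1-m_0)$. Let $\iota=0$. If $\ou_h-k$
does not change sign on $\cT_z$, then $\tau=m_1-m_0$. Otherwise $\tau\le2m_1$ and
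$\osc_z\beta(\ou_h)\ge m_1^s$. In both cases
$\osc_z\beta(\ou_h)\ge m_1^{s-1}\tau/2$. The assertion follows
from~\eqref{eq:quadratic} and $\osc_zw^s\le\osc_z\beta(\ou_h)$.

Let $\iota=1$. Then $m_1-m_0$ equals $\tau$ if $m_0>0$ and $m_1$ if $m_0=0$, so that
$m_1-m_0\ge m_1\tau$. Hence $\osc_z\beta(\ou_h)=m_1^s-m_0^s\ge m_1^s\tau$,
and~\eqref{eq:quadratic} yields
\[
h_zm_1(m_1^s-m_0^s)\le c\,s\,\cE_z(\beta(\ou_h),p_h).
\]
It remains to note that
\[
m_1^{s+1}-m_0^{s+1}=m_1(m_1^s-m_0^s)+m_0^s(m_1-m_0)\le2m_1(m_1^s-m_0^s).\qedhere
\]
\end{proof}

\begin{proposition}[Mean value inequalities]\label{prop:mean}
Let Assumption~\ref{ass} hold, and let $x\in T_0\in\cT_h$, $0<r\le r_0$, and
$k\in I$. Then
\begin{align}
\bigl|\ou_h|_{T_0}-k\bigr|&\le\frac cr\,\|\ou_h-k\|_{L^2(\Omega_r(x))},
\label{eq:twosided}\\
\bigl(\ou_h|_{T_0}-k\bigr)_\pm^2&\le\frac{cM}r\,
\|(\ou_h-k)_\pm\|_{L^2(\Omega_r(x))}.\label{eq:onesided}
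\end{align}
\end{proposition}

\begin{proof}
Since we may replace $g$ by $-g$, it suffices to prove for $\iota=0,1$ that
\begin{equation}\label{eq:goal}
w_{T_0}^{2+2\iota}\le c\,r^{-2}\int_{\Omega_r(x)}w^2\dv y .
\end{equation}

\emph{Step 1: Reduction.} Let $\Omega^h_\rho$ be the union of the triangles that meet
$B_\rho(x)$. The function $\sum_zh_z\varphi_z$ is comparable to $h_T$ on every $T$
and has a bounded gradient. It is therefore Lipschitz continuous on
$\overline\Omega$ with constant $c$, which implies
$h_T\le c(h_{T_0}+\operatorname{dist}(x,T))$. Hence there is $c_1\in(0,1)$ such that
$\Omega^h_{c_1r}\subset B_r(x)$ whenever $h_{T_0}\le c_1r$. If $h_{T_0}>c_1r$, then
$r^2\le c\,|T_0\cap B_r(x)|$, and~\eqref{eq:goal} follows from $w\le1$. We may thus
assume that $\Omega^h_{c_1r}\subset B_r(x)$.

\emph{Step 2: Reverse H\"older inequality.} Let $0<\rho\le r$, and let $\psi$ be a
Lipschitz function on $\R^2$ with $0\le\psi\le1$, $\psi=1$ in $B_{\rho/2}(x)$,
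$\psi=0$ outside $B_\rho(x)$, and $|\nabla\psi|\le2/\rho$. Put
$\psi_T=\max_T\psi$. On a triangle $T$ we have
\[
\diver\sum_z\psi(z)p_h^z=\psi_T\diver p_h
+\sum_{z\in\cN_h\cap T}(\psi(z)-\psi_T)\,p_h|_T(z)\cdot\nabla\varphi_z .
\]
This function vanishes outside $\Omega^h_\rho$. By~\eqref{eq:divbound} and
$\rho\le r_0$ its modulus is at most $c/\rho$. Testing it with $\beta(\ou_h)$ and
using Lemma~\ref{lem:coercive} gives
\begin{equation}\label{eq:cacc}
\sum_z\psi(z)h_z\osc_zw^{s+\iota}\le\frac{cs}\rho\int_{\Omega^h_\rho}w^s\dv y .
\end{equation}
Define $W\in\cL^0(\cT_h)$ by $W_T=\psi_Tw_T^{s+\iota}$. If $z$ is an end point of
the inner side $T\cap T'$, then
\[
|W_T-W_{T'}|\le\psi(z)\osc_zw^{s+\iota}
+(\psi_T-\psi(z))w_T^s+(\psi_{T'}-\psi(z))w_{T'}^s .
\]
Here $\psi_T-\psi(z)$ is at most $2h_T/\rho$, and it is zero unless
$T\subset\Omega^h_\rho$. We multiply by the length of the side and sum over all
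inner sides. With~\eqref{eq:cacc} and $\rho\le\diam\Omega$ we arrive at
\[
|DW|(\Omega)+\|W\|_{L^1(\Omega)}\le\frac{cs}\rho\int_{\Omega^h_\rho}w^s\dv y .
\]
Since $\psi_T=1$ for $T\subset\Omega^h_{\rho/2}$, the embedding of $BV(\Omega)$ into
$L^2(\Omega)$ yields
\begin{equation}\label{eq:reverse}
\int_{\Omega^h_{\rho/2}}w^{2(s+\iota)}\dv y
\le\Bigl(\frac{cs}\rho\int_{\Omega^h_\rho}w^s\dv y\Bigr)^2 .
\end{equation}
No relation between $\rho$ and the local mesh size has been used.

\emph{Step 3: Iteration.} For $j\ge0$ let
\[
\rho_j=2^{-j}c_1r,\qquad s_j=2^j(2+2\iota)-2\iota,\qquad
X_j=\rho_j^{-2}\int_{\Omega^h_{\rho_j}}w^{s_j}\dv y .
\]
Then $s_0=2$ and $s_{j+1}=2(s_j+\iota)$, and~\eqref{eq:reverse} shows that
$X_{j+1}\le(c2^jX_j)^2$. Consequently,
\[
\bigl(r^{-2}|T_0|\,w_{T_0}^{s_j}\bigr)^{2^{-j}}\le X_j^{2^{-j}}
\le X_0\prod_{i<j}(c2^i)^{2^{-i}}\le cX_0 .
\]
Letting $j\to\infty$ proves~\eqref{eq:goal}.
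\end{proof}

\subsection{A posteriori estimate and convergence}

The local estimates turn the bound~\eqref{eq:eps} into pointwise information.

\begin{corollary}[A posteriori control of the overshoot]\label{cor:apost}
Let Assumption~\ref{ass} hold and let $\varepsilon_h$ be given by~\eqref{eq:eps}.
For $x\in T\in\cT_h$ and $0<r\le r_0$ we have
\[
\inf_{\Omega_r(x)}u-c\Bigl(\frac{M\varepsilon_h}r\Bigr)^{1/2}\le\ou_h|_T
\le\sup_{\Omega_r(x)}u+c\Bigl(\frac{M\varepsilon_h}r\Bigr)^{1/2}.
\]
Moreover, for every $k$ between this infimum and this supremum,
\[
\bigl|\ou_h|_T-k\bigr|\le c\,\bigl(\osc_{\Omega_r(x)}u+\varepsilon_h/r\bigr).
\]
\end{corollary}

\begin{proof}
For $k=\sup_{\Omega_r(x)}u$ we have $(\ou_h-k)_+\le|\ou_h-u|$ in $\Omega_r(x)$, so
that the upper bound follows from~\eqref{eq:onesided}. The lower bound is analogous.
The last estimate follows from~\eqref{eq:twosided} and the triangle inequality.
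\end{proof}

The approximate upper and lower limits of $u$ at $x\in\overline\Omega$ are
\[
\begin{aligned}
u^+(x)&=\inf\bigl\{k:\ |\{u>k\}\cap\Omega_r(x)|=o(r^2)\text{ as }r\to0\bigr\},\\
u^-(x)&=\sup\bigl\{k:\ |\{u<k\}\cap\Omega_r(x)|=o(r^2)\text{ as }r\to0\bigr\}.
\end{aligned}
\]
At a jump point they are the two one-sided values of $u$. They coincide at
$\mathcal H^1$-almost every other point of $\Omega$, cf.~\cite[Thm.~3.78]{AFP00}.

\begin{theorem}[No Gibbs phenomenon]\label{thm:gibbs}
Consider a sequence of triangulations for which Assumption~\ref{ass} holds with the
same $\theta_0$, and suppose that the corresponding approximations $\ou_n$ converge
to $u$ in $L^2(\Omega)$. Then for every $x\in\overline\Omega$ we have
\[
\lim_{r\to0}\,\limsup_{n\to\infty}\,\sup_{\Omega_r(x)}\ou_n=u^+(x),\qquad
\lim_{r\to0}\,\liminf_{n\to\infty}\,\inf_{\Omega_r(x)}\ou_n=u^-(x).
\]
In particular, $\ou_n\to u^+$ uniformly on every compact subset of
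$\overline\Omega$ on which $u^+=u^-$. On the sides of the mesh, $\ou_n$ may be given
the value of any adjacent triangle.
\end{theorem}

\begin{proof}
Let $k=u^+(x)\in I$ and $r\le r_0$. We apply~\eqref{eq:onesided} at all points of
$\Omega_r(x)$ and obtain
\[
\limsup_{n\to\infty}\,\sup_{\Omega_r(x)}(\ou_n-k)_+^2
\le\frac{cM}r\|(u-k)_+\|_{L^2(\Omega_{2r}(x))}.
\]
Since $u$ is bounded, the definition of $u^+(x)$ implies that the right-hand side
tends to zero as $r\to0$. Conversely, convergence in $L^2(\Omega)$ gives
$\liminf_n\sup_{\Omega_r(x)}\ou_n\ge\sup_{\Omega_r(x)}u\ge u^+(x)$. This proves the
first identity, and the second one follows by symmetry.

If $u^+(x)=u^-(x)$ and $\delta>0$, there is thus $r>0$ with
$|\ou_n-u^+(x)|\le\delta$ in $\Omega_r(x)$ for all large $n$. The same bound then
holds for $u$ almost everywhere in $\Omega_r(x)$, and hence for $u^+$ everywhere in
$\overline\Omega\cap B_r(x)$. On this set we have $|\ou_n-u^+|\le2\delta$, and a
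finite covering completes the proof.
\end{proof}

\begin{remarks}
1. Convergence in $L^2(\Omega)$ holds if the maximal mesh size tends to zero,
see~\cite[Prop.~5.2]{BM19}. By~\eqref{eq:eps} it also holds along every adaptively
generated sequence for which the gap estimator and the data oscillation tend to
zero.\\
2. The experiment in~\cite{BM19} in which the oscillations were seen has
homogeneous Dirichlet conditions, so that no boundary condition is imposed on
$Y_h$. In this case we add to $\Gamma_z$ a vertex with $U=0$. For every boundary
side $S\subset\partial T$ containing $z$ we join $T^\circ$ to it by an edge with
current $F_{T,S}(p_h)$ and resistance $R_{T,S}$. The proof of Lemma~\ref{lem:ohm} is
unchanged, and~\eqref{eq:sign} holds at boundary nodes if $\beta(0)=0$. On nonobtuse
meshes $\ou_h$ thus takes values in the convex hull of $I\cup\{0\}$. With this
interval in place of $I$ and its length in place of $M$,
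Proposition~\ref{prop:mean} remains valid for balls $B_r(x)\subset\Omega$, since its
proof then uses Lemma~\ref{lem:coercive} only at inner nodes.
\end{remarks}

\section{Continuous dual variables}\label{sec:cont}

We now let $Y_h=Y_h^C$, $\Omega=(0,1)^2$, and $h=1/n$ with an integer $n\ge2$. The
triangulation $\cT_h$ is obtained by dividing the squares of the uniform grid of
width $h$ along their diagonals of direction $(1,1)$. The function
$\sigma\in\cL^0(\cT_h)$ equals $1$ on the upper and $-1$ on the lower triangle of
each square. These meshes are nonobtuse and shape regular, so that the results of
Sections~\ref{sec:dmp} and~\ref{sec:gibbs} apply to the BDM approximations in all of
the following examples.

\subsection{Spurious edges}

For $l\in\{0,\dots,n-1\}$ let $\chi_l$ be the characteristic function of
$(lh,(l+1)h)+\mathbb Z$, and define $\zeta_l\in\cL^0(\cT_h)$ by
\[
\zeta_l(x)=\sigma(x)\bigl(\chi_l(x_2)+\chi_l(-x_1)-\chi_l(x_2-x_1)\bigr).
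\]
This function is supported on a closed path that consists of a row, a column, and
two diagonal strips of triangles.

\begin{lemma}\label{lem:modes}
The functions $\zeta_0,\dots,\zeta_{n-1}$ and $\sigma$ have vanishing means and are
orthogonal to $\diver Y_h^C$.
\end{lemma}

\begin{proof}
Let $q\in Y_h^C$ have the values $(a_{ij},b_{ij})$ at the nodes $(ih,jh)$, and put
$a'_{ij}=a_{i+1,j}-a_{ij}$ and $b'_{ij}=b_{i,j+1}-b_{ij}$. In the square with lower
left corner $(ih,jh)$, the function $h\diver q$ equals $a'_{i,j+1}+b'_{ij}$ on the
upper triangle and $a'_{ij}+b'_{i+1,j}$ on the lower triangle. The boundary
condition means that $a_{0j}=a_{nj}=b_{i0}=b_{in}=0$. Let $m=n-1-l$. The sums of
$\sigma h\diver q$ over the triangles of the four strips telescope to the following
values:
\[
\begin{array}{ll}
lh<x_2<(l+1)h: & b'_{0l}-b'_{nl},\\[2pt]
mh<x_1<(m+1)h: & a'_{mn}-a'_{m0},\\[2pt]
lh<x_2-x_1<(l+1)h: & b'_{0l}+a'_{mn},\\[2pt]
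lh<x_2-x_1+1<(l+1)h:\quad & -a'_{m0}-b'_{nl}.
\end{array}
\]
The first two values have the same sum as the last two, so that
$(\zeta_l,\diver q)=0$. The row and the column contain equally many upper and lower
triangles, and so do the two diagonal strips together. Hence $\zeta_l$ has mean
zero. Finally, $\sigma=\sum_l\zeta_l$.
\end{proof}

\begin{theorem}[Step image]\label{thm:ghost}
Let $Y_h=Y_h^C$ on the uniform triangulation described above, where $n$ is not
divisible by $3$. Let $g=\chi_{\{x_2>1/3\}}$ and $l=\lfloor n/3\rfloor$.
\begin{enumerate}
\item[(i)] If $0<\alpha\le1$, then $u=2/3$ and
\[
\ou_h=\frac23+\frac2{27}\,(\zeta_l+2h\sigma).
\]
Thus $\ou_h$ oscillates along the step and along the lines $x_1=2/3$,
$x_2-x_1=1/3$, and $x_2-x_1=-2/3$. Away from their crossings the amplitude is
$2/27+\mathcal O(h)$.
\item[(ii)] For every $\alpha>0$ we have $\osc\ou_h\ge4/27$. For $\alpha=5$ the
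solution $u$ is a step from $3/5$ to $7/10$, and $\ou_h$ leaves the interval
$[3/5,7/10]$ by more than $1/50$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $1/3=(l+\tau)h$ with $\tau\in\{1/3,2/3\}$. In the row containing the step,
$g_h$ equals $1-\tau^2$ on the upper and $(1-\tau)^2$ on the lower triangles. Half
the difference is $\tau(1-\tau)=2/9$. Let $G=G(x_2)$ be the primitive of $g-2/3$
with $G(0)=G(1)=0$. Then $|G|\le2/9$, $q^0=\cI_h(0,G)\in Y_h^C$, and
\begin{equation}\label{eq:gh}
g_h=\frac23+\diver q^0+\frac29\,\sigma\chi_l(x_2).
\end{equation}

(i) The field $p=-\alpha(0,G)$ is admissible and satisfies $D(p)=E(2/3)$. Hence
$u=2/3$. To construct $p_h$, let $A$ be the continuous, $1$-periodic function with
mean zero and $hA'/2=\chi_l-h$. Let $\hA$ be its primitive with $\hA(0)=0$, which is
also periodic. We have $|A|\le1$ and $\osc\hA\le1/4$. With
$\curl=(\partial_2,-\partial_1)$ we define
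\[
\Psi(x)=\hA(x_2-x_1)-\hA(x_2)-\hA(-x_1),\qquad \ell(x)=2x_1-x_2,
\]
and $q^1=\cI_h\curl(\ell\Psi)$. The function $\ell\Psi$ is continuously
differentiable and vanishes on $\partial\Omega$, so that $q^1\in Y_h^C$. From
$|\ell|\le2$, $|\nabla\Psi|\le2\sqrt2$, and $|\Psi|\le1/2$ we obtain
$|q^1|\le4\sqrt2+\sqrt5/2<7$.

To compute $\diver q^1$, let $y$ be one of the functions $x_2$, $-x_1$, $x_2-x_1$.
Then $t=\curl y$ equals $(1,0)$, $(0,1)$, $(1,1)$, respectively, and
\[
\curl(\ell\hA(y))=\ell A(y)\,t+\hA(y)\curl\ell .
\]
Every triangle $T$ has a side of direction $t$, on which $y$ has a constant value
$y_T$. This value is an end point of the interval $y(T)$, which has length $h$ and
on which $A$ is affine. Let $\overline A$ be the mean of $A$ over $y(T)$. Since
$\nabla y\cdot\curl\ell=-t\cdot\nabla\ell$, we have on $T$ that
\[
\diver\cI_h\curl(\ell\hA(y))=(A(y_T)-\overline A)\,t\cdot\nabla\ell
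=\pm(\chi_l(y)-h)\,t\cdot\nabla\ell ,
\]
with the positive sign if $y_T=\max_Ty$. For the three choices of $y$ the signs are
$\sigma,\sigma,-\sigma$, and $t\cdot\nabla\ell$ equals $2,-1,1$. Therefore
\[
\diver q^1=\sigma\bigl(-2\chi_l(x_2)+\chi_l(-x_1)-\chi_l(x_2-x_1)+2h\bigr).
\]
The field $p_h=\alpha(\frac2{27}q^1-q^0)$ satisfies $|p_h|\le20\alpha/27<1$, and
by~\eqref{eq:gh}
\[
g_h+\alpha^{-1}\diver p_h=\frac23+\frac2{27}(\zeta_l+2h\sigma).
\]
By Lemma~\ref{lem:modes} this function is orthogonal to $\diver Y_h^C$.
Thus~\eqref{eq:vi} holds.

(ii) Lemma~\ref{lem:modes} and~\eqref{eq:gh} show that for every $k\in\R$
\[
(\ou_h-k,\zeta_l)=(g_h,\zeta_l)=\frac29\,(h+h^2-h^2)=\frac{2h}9 .
\]
Since $\|\zeta_l\|_{L^1(\Omega)}\le3h$, we have $\|\ou_h-k\|_\infty\ge2/27$ for all
$k$, that is, $\osc\ou_h\ge4/27$. For $\alpha=5$ the stated step function is the
minimizer, with the dual solution $p=(0,\min\{3x_2,\frac32(1-x_2)\})$. The last
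assertion follows from $(4/27-1/10)/2>1/50$.
\end{proof}

\subsection{Unbounded oscillations}

In the next construction oscillations on $N$ parallelograms of equal area add up in
the discrete solution, while the datum stays bounded independently of $N$.

\begin{lemma}\label{lem:stack}
There are absolute constants $N_0$ and $c$ with the following property. Let
$N\ge N_0$ be an integer, $\Lambda=64^{6N}$, and $\gamma=1/(\alpha h\Lambda)$. Let
$Q\subset\Omega$ be an open, axis-parallel square of side length $64^{5N}h$ centered
at a node $x^0$. Then there are $f,v\in\cL^0(\cT_h)$ with mean zero and $p\in K_h$,
all supported in $Q$, such that
\begin{enumerate}
\item[(a)] $v=f+\alpha^{-1}\diver p$ and $(v,\diver(q-p))\ge0$ for all $q\in K_h$;
\item[(b)] $\|f\|_\infty\le c\gamma$;
\item[(c)] $|v|=N\gamma/2$ on a set of area at least $64^{5N}h^2$.
\end{enumerate}
In particular, $v$ is the approximation $\ou_h$ for the datum $f$.
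\end{lemma}

\begin{proof}
\emph{Step 1: Sheared coordinates.} In this proof we write points as
$x^0+h(\xi_1+\xi_2,\xi_2)$, and $(a_{ij},b_{ij})$ denotes the value of a field
$q\in Y_h^C$ at the node $\xi=(i,j)$. The parallelogram
$\xi\in[i,i+1]\times[j,j+1]$ consists of a lower and an upper triangle with a common
vertical side. On it we have
\begin{equation}\label{eq:shear}
h\diver q=\mu(q)+\frac\sigma2\,\kappa(q),
\end{equation}
where
\[
\begin{aligned}
\mu(q)&=\tfrac12(a_{i+1,j}-a_{ij}+a_{i+1,j+1}-a_{i,j+1})+b_{i,j+1}-b_{i+1,j},\\
\kappa(q)&=a_{i+1,j+1}-a_{i,j+1}-a_{i+1,j}+a_{ij}.
\end{aligned}
\]
For $N<k\le2N$ and $t>0$ let
\[
H_k=64^k,\qquad W_k=\Lambda/H_k,\qquad
P_k(t)=\{|\xi_1|\le tW_k,\ |\xi_2|\le tH_k\},
\]
and $P_k=P_k(1)$. Then $P_k(2)\subset Q$, and
\begin{equation}\label{eq:scales}
\sum_k\frac{H_k}{W_k}\le2\cdot64^{-2N},\qquad
\Lambda\sum_k\frac{H_k}{W_k^2}=\sum_k\frac{H_k^3}\Lambda\le2 .
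\end{equation}

\emph{Step 2: One scale.} Fix odd functions $\Theta,\Xi\in C_c^\infty((-2,2))$ with
values in $[-1,1]$ such that $\Theta(t)=\Xi(t)=t$ for $|t|\le1/2$, $\Theta(1)=-1$,
and $\Xi(1)=1$. Then $|\Theta(t)|,|\Xi(t)|\le2|t|$. Taylor's formula for the
nonnegative functions $1\pm\Theta$ gives
\begin{equation}\label{eq:glaeser}
(\Theta')^2\le2\max|\Theta''|\,(1-|\Theta|)\le c\,(1-\Theta^2).
\end{equation}
For fixed $k$ we write $W=W_k$ and $H=H_k$, and we set $A_j=\Xi(j/H)$ and
$\hA_j=\sum_{m<j}(A_m+A_{m+1})/2$. Then $|\hA_j|\le4H$, and $\hA_j=0$ for
$|j|\ge2H$ because $\Xi$ is odd. Let $q^k\in Y_h^C$ have the nodal values
\[
a^k_{ij}=\Theta(i/W)A_j,\qquad b^k_{ij}=-W^{-1}\Theta'(i/W)\hA_j .
\]
This field is supported in $P_k(2)$. With $t=i/W$ and $t'=(i+1)/W$ we have
\[
\mu(q^k)=\frac{A_j+A_{j+1}}2\Bigl(\Theta(t')-\Theta(t)-\frac{\Theta'(t)}W\Bigr)
+\frac{\hA_j}W\bigl(\Theta'(t')-\Theta'(t)\bigr)
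\]
and $\kappa(q^k)=(\Theta(t')-\Theta(t))(A_{j+1}-A_j)$. Hence
\begin{equation}\label{eq:onescale}
|\mu(q^k)|\le\frac{cH_k}{W_k^2},\qquad \Lambda|\kappa(q^k)|\le c,\qquad
\Lambda\kappa(q^k)=1\ \text{ in }P_k(1/2).
\end{equation}

\emph{Step 3: The field $p=\sum_kq^k$ belongs to $K_h$.} We call $k$ active at the
node $(i,j)$ if $|i|<2W_k$ and $|j|<2H_k$. Otherwise $q^k$ vanishes at this node. If
exactly one index $k$ is active, then by~\eqref{eq:glaeser} and~\eqref{eq:scales}
\[
|p|^2\le\Theta(i/W_k)^2+c\,(H_k/W_k)^2\bigl(1-\Theta(i/W_k)^2\bigr)\le1
\]
at this node, provided that $N_0$ is large. If several indices are active, let
$m\ge1$ be the difference between the largest and the smallest one. Then
$|ij|\le4\Lambda\,64^{-m}$. Since $|a^k_{ij}|\le4|ij|/\Lambda$, we obtain
\[
\sum_k|a^k_{ij}|\le16(m+1)64^{-m}\le\frac12,\qquad
\sum_k|b^k_{ij}|\le c\,64^{-2N}\le\frac12 .
\]
Thus $|p|\le1$ at all nodes.

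\emph{Step 4: Conclusion.} We define
\[
v=\frac{\gamma\sigma}2\sum_k\chi_{P_k},\qquad f=v-\alpha^{-1}\diver p .
\]
Both functions have mean zero. For $q\in K_h$, summation of~\eqref{eq:shear} gives
\[
(\sigma\chi_{P_k},\diver q)
=\frac h2\bigl(a_{W_k,H_k}-a_{-W_k,H_k}-a_{W_k,-H_k}+a_{-W_k,-H_k}\bigr)\ge-2h .
\]
At the corners of $P_k$ only the index $k$ is active. Since $\Theta(1)\Xi(1)=-1$ and
both functions are odd, equality holds for $q=p$. This proves (a). Next,
\[
f=\gamma\sum_k\Bigl(\frac\sigma2\bigl(\chi_{P_k}-\Lambda\kappa(q^k)\bigr)
-\Lambda\mu(q^k)\Bigr).
\]
By~\eqref{eq:onescale}, the function $\chi_{P_k}-\Lambda\kappa(q^k)$ is bounded and
vanishes outside $P_k(2)\setminus P_k(1/2)$. A point of this set satisfies
$W_k/2\le|\xi_1|\le2W_k$ or $H_k/2\le|\xi_2|\le2H_k$, so that every point belongs to
at most two of these sets. Together with~\eqref{eq:scales} this proves (b). Finally,
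$\bigcap_kP_k$ has the area $4h^2W_{2N}H_{N+1}\ge64^{5N}h^2$, which is (c).
\end{proof}

A gliding hump argument turns this construction into an example with fixed data.

\begin{theorem}[Instability in the maximum norm]\label{thm:blowup}
Let $Y_h=Y_h^C$ on the uniform triangulations described above, and let $\alpha>0$.
\begin{enumerate}
\item[(i)] There are absolute constants $c,h_*>0$ such that for every
$h=1/n\le h_*$ there is a nonzero $g\in\cL^0(\cT_h)$ with
$\|\ou_h\|_\infty\ge c\,|\log h|\,\|g\|_\infty$.
\item[(ii)] There is $g\in C(\overline\Omega)$ such that $u=0$ and
$\|\ou_{h_m}\|_\infty\to\infty$ for a subsequence $(h_m)$ of the mesh sizes
$2^{-j}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We apply Lemma~\ref{lem:stack} with the largest $N$ such that $64^{6N}\le1/h$
and with a node $x^0$ closest to the center of $\Omega$.

(ii) We choose powers of four $N_1<N_2<\dots$ inductively and set
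$h_m=N_m^{1/2}64^{-6N_m}$ and $h_0=1$. Let $Q_m$ be the square with center
$(1/4+2^{-m},1/2)$ and side length $d_m=N_m^{1/2}64^{-N_m}$. We take $N_m\ge N_0$ so
large that $d_m<2^{-m-2}$. Then the squares are disjoint and contained in $\Omega$,
and the center of $Q_m$ is a node of $\cT_{h_m}$. Let $f^m,v^m,p^m$ be given by
Lemma~\ref{lem:stack}, where now $\gamma=1/(\alpha N_m^{1/2})$.

On each triangle of $\cT_{h_m}$ we multiply $f^m$ by a smooth, compactly supported
function with mean one and values in $[0,2]$. This gives $g^m\in C_c^\infty(Q_m)$
with elementwise means $f^m$, with integral zero, and with
$\alpha\|g^m\|_\infty\le cN_m^{-1/2}$. There is $y^m\in C_c^\infty(Q_m;\R^2)$ with
\[
\diver y^m=-\alpha g^m,\qquad |y^m|\le c\,\alpha d_m\|g^m\|_\infty .
\]
Indeed, let $G(x_2)=\int g^m(t,x_2)\dv t$, and let $0\le\phi\le2/d_m$ be a smooth
function with integral one and compact support in the projection of $Q_m$ onto the
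first axis. Then we may take
\[
y^m(x)=-\alpha\Bigl(\int_0^{x_1}g^m(t,x_2)-\phi(t)G(x_2)\dv t,\ \
\phi(x_1)\int_0^{x_2}G(t)\dv t\Bigr).
\]
We require $N_m$ to be so large that $|y^m|\le1$, that
$\|g^m\|_\infty\le2^{-m}h_{m-1}$, that $\cI_{h_m}y^i$ is supported in $Q_i$ for all
$i<m$, and that
\[
\sum_{i<m}\|g^i+\alpha^{-1}\diver\cI_{h_m}y^i\|\le64^{N_m}h_m .
\]
The last condition can be met because, by the interpolation estimate, the left-hand
side is at most $h_m$ times a constant that does not depend on $N_m$.

The function $g=\sum_mg^m$ is continuous. The series $y=\sum_my^m$ converges in
$H_{\rm N}(\diver;\Omega)$, and we have $|y|\le1$ and $\diver y=-\alpha g$. Hence
$D(y)=E(0)$ and $u=0$.

Now fix $m$, let $h=h_m$, and put $\tilde y=\sum_{i<m}\cI_hy^i$. Since the squares
are disjoint, we have $p^m+\tilde y\in K_h$ and $(v^m,\diver\tilde y)=0$.
By~\eqref{eq:vi} and Lemma~\ref{lem:stack}(a), the function $v^m$ is the discrete
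solution for the datum $\tilde g_h=f^m-\alpha^{-1}\diver\tilde y$.
Lemma~\ref{lem:basic} yields
\[
\|\ou_h-v^m\|\le\|g_h-\tilde g_h\|\le64^{N_m}h+\sum_{i>m}\|g^i\|
\le2\cdot64^{N_m}h .
\]
On the set from Lemma~\ref{lem:stack}(c) the quadratic mean of $\ou_h-v^m$ is
therefore at most one. Thus $\|\ou_{h_m}\|_\infty\ge N_m^{1/2}/(2\alpha)-1$, which
tends to infinity.
\end{proof}

For the data of Theorem~\ref{thm:ghost}(i) and Theorem~\ref{thm:blowup}(ii) the
exact solutions are constant. By Theorem~\ref{thm:gibbs} the BDM approximations on
the same meshes converge uniformly in $\overline\Omega$.

\section{Conclusion}

Both discretizations of the dual ROF problem lead to approximations that converge in
$L^2(\Omega)$, but their pointwise behavior is different. With BDM fields on
nonobtuse planar meshes the maximum principle holds exactly. For bounded data and
shape regular meshes of this type, convergence in $L^2(\Omega)$ also rules out any
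limiting overshoot at jumps, and the primal-dual gap together with the data
oscillation bounds the overshoot on a given mesh. With continuous fields the
oscillations can spread far from the edges and can be unbounded, even on uniform
meshes.

The positive results concern exact discrete maximizers. They rely on the planar
cotangent formula and do not cover tetrahedral meshes. We have not determined
whether the logarithmic growth in Theorem~\ref{thm:blowup} is the worst possible.

\end{document}
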